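\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RL}{{\mathbb R}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\clW}{{\cal W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\mathop{\rm vol}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Sample Complexity Bounds\\ for Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sample complexity of a channel is the least blocklength of a code
with at least $1/\epsilon$ codewords and error probability at most
$\epsilon$. Viaud and Kontoyiannis bounded it above and below, with
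explicit constants, in terms of $\log(1/\epsilon)/C_{1/2}$, for every
finite-alphabet memoryless channel whose Augustin--Csisz\'ar capacity
$C_{1/2}$ of order $1/2$ is positive. We give a short, self-contained
proof of their theorem. The square roots of the rows of the channel
matrix are unit vectors, and both bounds come from the shortest vector in
their convex hull. The converse follows by the Cauchy--Schwarz
inequality, and achievability by exchanging one codeword. No expurgation
is needed, so the upper bound $\lceil 2\log(1/\epsilon)/C_{1/2}\rceil$
holds even for the maximum error probability. We also give a short proof
of their theorem for the average error probability on the
power-constrained Gaussian channel. There we obtain the same upper bound
at every signal-to-noise ratio, where their proof requires a ratio of at
least $1300$.
\end{abstract}

\section{Introduction}

\subsection{Channels and codes}

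Let $\clW=\{W^n\}$ be a {\em memoryless channel} from $A$ to $B$, with
$W^n(y^n|x^n)=\prod_{i=1}^nW(y_i|x_i)$. It is a {\em discrete memoryless
channel} (DMC) if $A$ and $B$ are finite. A {\em code} $(C_n,d_n)$ has a
codebook $C_n=\{c_1,\ldots,c_M\}$ of distinct words in $A^n$ and a decoder
$d_n:B^n\to\{1,\ldots,M\}$, which may be randomized. We write $P_e(j)$ for
the probability that the decoder does not return $j$ when $c_j$ is sent.
The mean and the maximum of these $M$ numbers are denoted by
$P^{(n)}_{e,{\rm avg}}$ and $P^{(n)}_{e,\max}$.

\subsection{Sample complexity}

For $\epsilon\in(0,1)$, Viaud and Kontoyiannis~\cite{VK} introduced the
{\em sample complexity}
\begin{equation}
n^*_{\rm avg}(\clW,\epsilon):=\inf\left\{n\geq1:\inf_{(C_n,d_n)}
\max\Big\{P^{(n)}_{e,{\rm avg}},\frac1{|C_n|}\Big\}\leq\epsilon\right\},
\label{eq:def}
\end{equation}
and its counterpart $n^*_{\max}(\clW,\epsilon)$, defined with
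$P^{(n)}_{e,\max}$. Their main result~\cite[Theorem~4.1]{VK} concerns DMCs
with positive Augustin--Csisz\'ar capacity $C=C_{1/2}(\clW)$, whose
definition is recalled in Section~\ref{s:prelim}. With
$L=\log_2(1/\epsilon)$, it says that
\begin{equation}
\frac{L-2}{C}\leq n^*_{\rm avg}(\clW,\epsilon)\leq\frac{2L}{C}+1,
\qquad
\frac{L-2}{C}\leq n^*_{\max}(\clW,\epsilon)\leq\frac{2(L+1)}{C}+1.
\label{eq:VK}
\end{equation}
It also says that, if $\epsilon<\min\{1/8,1/\min\{|A|,|B|\}\}$, then both
quantities are at least $L/(3C)$, and they are at most $3L/C$ and $5L/C$,
respectively. A companion result~\cite[Theorem~5.5]{VK} treats the
additive white Gaussian noise (AWGN) channel.

\subsection{Earlier work}

The only earlier proof of~\eqref{eq:VK} that we know of is the one
in~\cite{VK}. Its converse passes through an auxiliary sample complexity,
Le Cam's testing lemma, a comparison between total variation and R\'enyi
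divergence, and the empirical input distribution of the code. Its direct
part quotes Gallager's random coding bound~\cite{gallager}, and then
expurgates to control the maximum error. The two halves lead to different
functionals, the Augustin--Csisz\'ar capacity and the cutoff rate, whose
equality is quoted as well; see~\cite{csiszar,verdu}. For the AWGN channel,
the direct part uses an analysis of spherical codes, a separate packing
construction at high signal-to-noise ratio (SNR), and a numerical check of
the threshold.

The geometry used below has a long history. Lov\'asz~\cite{lovasz} bounded
the zero-error capacity by representing the inputs as unit vectors and
taking tensor powers of a ``handle'' close to all of them.
Dalai~\cite{dalai1,dalai2}, starting from Csisz\'ar's information radius
formula~\cite{csiszar}, observed that the cutoff rate is the value, in
Lov\'asz's sense, of the representation $\sqrt{W(\cdot|x)}$. We work with
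this representation and its handle. Further sources are credited where
they are used.

\subsection{Outline of main results}

Sections~\ref{s:prelim} and~\ref{s:general} contain one elementary lemma
each. From these, Theorem~\ref{thm:DMC} deduces that, for every DMC with
$C>0$ and every $\epsilon\in(0,1)$,
$$\frac{L-2}{C}\leq n^*_{\rm avg}(\clW,\epsilon)\leq
n^*_{\max}(\clW,\epsilon)\leq\Big\lceil\frac{2L}{C}\Big\rceil.$$
This chain contains all of~\eqref{eq:VK} and improves its last bound. No
information-theoretic result is quoted in the proof. The first-order
condition for the shortest vector is an inequality at every input letter,
and this gives the converse. It is an equality at the letters in use, and
this gives a code with small maximum error.

Section~\ref{s:awgn} treats the AWGN channel with the average error
criterion. The converse uses the same lemma. For the direct part, a single
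ensemble, uniform in the power ball, works at every blocklength and every
SNR. The other results of~\cite{VK}, on the actual rate, on general target
rates, and on Gaussian error bounds at all rates below capacity, are
neither used nor reproved here.

\section{Preliminaries for DMCs}
\label{s:prelim}

\noindent
{\bf N.B.} We write $\log$ for $\log_2$ and $\ln$ for the natural
logarithm. Capacities are in bits for DMCs and in nats for the AWGN
channel.

\medskip

To each $x\in A$ attach the nonnegative unit vector
$w_x:=\sqrt{W(\cdot|x)}\in\RL^B$. The R\'enyi divergence of order $1/2$
between $W(\cdot|x)$ and a distribution $Q$ on $B$ is
$-2\log\ip{w_x}{\sqrt Q}$. The {\em Augustin--Csisz\'ar capacity of order
$1/2$} is therefore, by definition,
\begin{equation}
C_{1/2}(\clW):=\sup_P\inf_Q\sum_{x\in A}P(x)
\Big[-2\log\ip{w_x}{\sqrt Q}\Big],
\label{eq:AC}
\end{equation}
where $P$ and $Q$ range over the distributions on $A$ and on $B$.

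Let $v=\sum_xP_*(x)w_x$ be the shortest vector in the convex hull of the
$w_x$. Let $S$ be the support of the distribution $P_*$, and put
$z:=\|v\|^2>0$.

\begin{lemma}[The shortest vector]
\label{lem:short}
For any DMC $\clW$,
\begin{equation}
\ip{w_x}{v}\geq z\quad\mbox{for all }x\in A,
\quad\mbox{with equality for }x\in S.
\label{eq:short}
\end{equation}
Moreover, $C_{1/2}(\clW)=-\log z$.
\end{lemma}

\noindent
{\sc Proof.}
The derivative of $\|v+t(w_x-v)\|^2$ at $t=0$ is nonnegative, which is the
inequality in~\eqref{eq:short}. The $P_*$-average of $\ip{w_x}{v}$ is $z$,
so equality holds on $S$.

Taking $\sqrt Q=v/\sqrt z$ in~\eqref{eq:AC} now gives
$C_{1/2}(\clW)\leq-\log z$. For $P=P_*$ and any $Q$, the Jensen and
Cauchy--Schwarz inequalities show that the sum in~\eqref{eq:AC} is at least
$-2\log\ip{v}{\sqrt Q}\geq-\log z$.
\qed

Both statements are known. The first is Gallager's optimality
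condition~\cite[Theorem~5.6.5]{gallager} at $\rho=1$, and the second is the
order-$1/2$ case of an identity in~\cite{csiszar}.

\section{Bounds for general channels}
\label{s:general}

Suppose that the output laws $W^n(\cdot|c)$, $c\in A^n$, have densities
with respect to a common measure, such as counting or Lebesgue measure.
Their square roots $w_c$ are unit vectors in the corresponding $L^2$
space.

\begin{lemma}[Errors and inner products]
\label{lem:code}
Let $\{c_1,\ldots,c_M\}$ be a codebook for such a channel.
\begin{itemize}
\item[$(i)$] For every decoder and every unit vector $u$,
$$\frac1M\sum_{j=1}^M\ip{w_{c_j}}{u}\leq
\sqrt{P^{(n)}_{e,{\rm avg}}}+\sqrt{\frac1M}.$$
\item[$(ii)$] For a maximum likelihood decoder,
$P_e(j)\leq\sum_{i\neq j}\ip{w_{c_i}}{w_{c_j}}$ for every $j$.
\end{itemize}
\end{lemma}

\noindent
{\sc Proof.}
$(i)$ Let $f_j(y^n)$ be the probability that the decoder returns $j$ on
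receiving $y^n$. By Cauchy--Schwarz,
$$\ip{w_{c_j}}{u}=\ip{(1-f_j)w_{c_j}}{u}+\ip{w_{c_j}}{f_ju}
\leq\|(1-f_j)w_{c_j}\|+\|f_ju\|.$$
Since $0\leq f_j\leq1$ and $\sum_jf_j=1$, we have
$\|(1-f_j)w_{c_j}\|^2\leq P_e(j)$ and $\sum_j\|f_ju\|^2\leq1$. Average over
$j$ and use the concavity of the square root.

$(ii)$ At any output where the decoder can fail to return $j$, some
$i\neq j$ has $w_{c_i}\geq w_{c_j}$, and so
$w_{c_j}^2\leq\sum_{i\neq j}w_{c_i}w_{c_j}$. Integrate over these outputs.
\qed

Part~$(ii)$ is the classical union--Bhattacharyya bound. Part~$(i)$ is a
weak form of data processing for the R\'enyi divergence of order $1/2$.
Coding converses based on R\'enyi data processing were developed by
Polyanskiy and Verd\'u~\cite{PV}.

\section{Sample complexity of DMCs}
\label{s:DMC}

\begin{theorem}[Bounds for DMCs]
\label{thm:DMC}
Let $\clW$ be a DMC with $C_{1/2}(\clW)>0$, and let $\epsilon\in(0,1)$.
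Then
\begin{equation}
\frac{\log(1/\epsilon)-2}{C_{1/2}(\clW)}\leq n^*_{\rm avg}(\clW,\epsilon)
\leq n^*_{\max}(\clW,\epsilon)
\leq\left\lceil\frac{2\log(1/\epsilon)}{C_{1/2}(\clW)}\right\rceil.
\label{eq:main}
\end{equation}
If also $\epsilon<\min\big\{\frac18,\frac1{\min\{|A|,|B|\}}\big\}$, then
\begin{equation}
\frac{\log(1/\epsilon)}{3C_{1/2}(\clW)}\leq n^*_{\rm avg}(\clW,\epsilon)
\leq n^*_{\max}(\clW,\epsilon)\leq\frac{3\log(1/\epsilon)}{C_{1/2}(\clW)}.
\label{eq:small}
\end{equation}
\end{theorem}

\noindent
{\sc Proof.}
For $c=(x_1,\ldots,x_n)$ we have $w_c=w_{x_1}\otimes\cdots\otimes w_{x_n}$,
so~\eqref{eq:short} gives
\begin{equation}
\ip{w_c}{v^{\otimes n}}\geq z^n\quad\mbox{for all }c\in A^n,
\quad\mbox{with equality for }c\in S^n.
\label{eq:tensor}
\end{equation}

For the lower bound, take $u=v^{\otimes n}/z^{n/2}$ in
Lemma~\ref{lem:code}$(i)$. By~\eqref{eq:tensor}, the left side there is at
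least $z^{n/2}$, so every code satisfies
$$\max\Big\{P^{(n)}_{e,{\rm avg}},\frac1{|C_n|}\Big\}\geq\frac{z^n}4
=2^{-nC_{1/2}(\clW)-2}.$$
This gives the first inequality in~\eqref{eq:main}. The second holds
because $P^{(n)}_{e,{\rm avg}}\leq P^{(n)}_{e,\max}$.

For the upper bound, let $n$ be the right side of~\eqref{eq:main}, so that
$z^n\leq\epsilon^2$, and let $M=\lceil1/\epsilon\rceil$. Choose
$c_1,\ldots,c_M\in S^n$, with repetitions allowed, to minimize
$\sum_{i<j}\ip{w_{c_i}}{w_{c_j}}$. Exchanging one word $c_j$ for a random
word $X^n\sim P_*^n$ cannot decrease this sum. Since
$\BBE[w_{X^n}]=v^{\otimes n}$, the equality in~\eqref{eq:tensor} shows
that, for every $j$,
$$\sum_{i\neq j}\ip{w_{c_i}}{w_{c_j}}\leq
\sum_{i\neq j}\ip{w_{c_i}}{v^{\otimes n}}=(M-1)z^n<\epsilon.$$
The words are distinct, because a repeated word would contribute $1$ to
the left side. By Lemma~\ref{lem:code}$(ii)$, they form a code with
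$P^{(n)}_{e,\max}<\epsilon$. As $1/M\leq\epsilon$, this
proves~\eqref{eq:main}.

Finally, $z\geq\sum_xP_*(x)^2\geq1/|A|$, and $z\geq1/|B|$ because the
entries of $v$ sum to at least~$1$. For the stated range of $\epsilon$ we
therefore have $\log(1/\epsilon)>\max\{3,C_{1/2}(\clW)\}$,
and~\eqref{eq:small} follows from~\eqref{eq:main}.
\qed

\noindent
{\bf Remarks.}
\begin{enumerate}
\item {\em The exchange step.}
The codebook minimizes $\|\sum_jw_{c_j}\|$, so it solves an $M$-point
version of the problem that defines $v$. Comparing one point of a
minimum-energy configuration with a random point is a standard device in
potential theory; see~\cite{BHS} for that subject. We have not found it
used in this way for channel codes. Other constructions that control each
codeword directly go back to Feinstein~\cite{feinstein}.

\item {\em Maximum error.}
No codewords are discarded. This removes the term $2/C_{1/2}(\clW)$ from
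the last bound in~\eqref{eq:VK}, and replaces the constant $5$
of~\cite{VK} by $3$ in~\eqref{eq:small}.
\end{enumerate}

\section{The Gaussian channel}
\label{s:awgn}

Now let $A=B=\RL$ and $W(\cdot|x)=N(x,\sigma^2)$, with $\sigma^2>0$, and
fix a power $P>0$. A codebook meets the {\em almost sure} power constraint
if $\|c_j\|^2\leq nP$ for every $j$. It meets the {\em expected} power
constraint if $\frac1M\sum_j\|c_j\|^2\leq nP$. Restricting the codes
in~\eqref{eq:def} accordingly defines
$n^*_{\rm AWGN,a.s.}(\sigma^2,P,\epsilon)$ and
$n^*_{\rm AWGN,exp}(\sigma^2,P,\epsilon)$. The SNR is $\gamma=P/\sigma^2$.
In all computations we rescale so that $\sigma^2=1$ and $P=\gamma$.

\subsection{Preliminaries}

With $\Delta=\sqrt{4+\gamma^2}$, the bounds of~\cite{VK} are expressed
through
$$C_{1/2}(\gamma):=\frac12\Big(1+\frac{\gamma-\Delta}2\Big)
+\frac12\ln\Big(\frac12+\frac\Delta4\Big).$$
Put $s:=(\gamma+\Delta)/2>1$. Then $\gamma=s-1/s$ and $\Delta=s+1/s$, so
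\begin{equation}
e^{-2C_{1/2}(\gamma)}=\frac{4s}{(1+s)^2}\,e^{-(1-1/s)}<1.
\label{eq:Cs}
\end{equation}
Let $w_x$ and $u$ be the square roots of the $N(x,1)$ and $N(0,s)$
densities. Completing the square, and using $\gamma/(1+s)=1-1/s$, we get
\begin{equation}
\ip{w_x}{u}=\Big(\frac{4s}{(1+s)^2}\Big)^{1/4}e^{-\frac{x^2}{4(1+s)}}
=\exp\Big\{-\frac{C_{1/2}(\gamma)}2+\frac{\gamma-x^2}{4(1+s)}\Big\}.
\label{eq:handle}
\end{equation}
This identity takes the place of~\eqref{eq:short} in the converse.

\subsection{An error probability bound}

The direct part rests on a cutoff rate bound with no prefactor. It is
proved in Appendix~\ref{app:ball}, by drawing the codewords uniformly from
the power ball.

\begin{proposition}[Cutoff rate bound]
\label{prop:ball}
For all $\sigma^2,P>0$ and all integers $n,M\geq1$, the AWGN channel has a
code of blocklength $n$ and size $M$ that meets the almost sure power
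constraint and satisfies
$$P^{(n)}_{e,{\rm avg}}\leq(M-1)e^{-nC_{1/2}(\gamma)}.$$
\end{proposition}

This ensemble has been studied before; see Bao, Xu and You~\cite{bao} and
their references. The exponent they extract from their closed-form bound
is $\frac12\ln(e\gamma/4)$, which is smaller than $C_{1/2}(\gamma)$. The
law of the distance between two uniform points of a ball, which we
rederive in a convenient form, is classical~\cite{hammersley}.

\subsection{Sample complexity of the AWGN channel}

\begin{theorem}[Bounds for the AWGN channel]
\label{thm:AWGN}
Let $\sigma^2,P>0$, $\gamma=P/\sigma^2$ and $\epsilon\in(0,1)$. Then
$$\frac{\ln(1/\epsilon)-\ln4}{C_{1/2}(\gamma)}
\leq n^*_{\rm AWGN,exp}(\sigma^2,P,\epsilon)
\leq n^*_{\rm AWGN,a.s.}(\sigma^2,P,\epsilon)
\leq\left\lceil\frac{2\ln(1/\epsilon)}{C_{1/2}(\gamma)}\right\rceil.$$
\end{theorem}

\noindent
{\sc Proof.}
Write $C=C_{1/2}(\gamma)$. Under the expected power
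constraint,~\eqref{eq:handle} and Jensen's inequality give
$$\frac1M\sum_j\ip{w_{c_j}}{u^{\otimes n}}
=\frac{e^{-nC/2}}M\sum_j\exp\Big\{\frac{n\gamma-\|c_j\|^2}{4(1+s)}\Big\}
\geq e^{-nC/2}.$$
By Lemma~\ref{lem:code}$(i)$, every such code has
$\max\{P^{(n)}_{e,{\rm avg}},1/M\}\geq e^{-nC}/4$, which proves the first
inequality. The second holds because the almost sure constraint is the
stronger one. For the third, apply Proposition~\ref{prop:ball} with
$M=\lceil1/\epsilon\rceil$ and $n=\lceil2\ln(1/\epsilon)/C\rceil$, for
which $(M-1)e^{-nC}<\epsilon$.
\qed

\noindent
{\bf Remarks.}
\begin{enumerate}
\item {\em Comparison.}
Theorem~5.5 of~\cite{VK} has $2$ in place of $\ln4$ in the lower bound.
Its upper bound is $2(\ln(1/\epsilon)+1)/C_{1/2}(\gamma)+3$ in general, and
$2\ln(1/\epsilon)/C_{1/2}(\gamma)+1$ for $\gamma\geq1300$.
Theorem~\ref{thm:AWGN} implies all three bounds, and shows that the last
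one holds for every $\gamma>0$.

\item {\em Augustin--Csisz\'ar capacity.}
It is known~\cite{verdu} that $C_{1/2}(\gamma)$ is the value
of~\eqref{eq:AC}, in nats, over inputs with $\BBE[X^2]\leq\gamma$. This too
can be read from~\eqref{eq:handle}. For every such input,
$\BBE[-2\ln\ip{w_X}{u}]\leq C_{1/2}(\gamma)$, with equality when
$X\sim N(0,\gamma)$. For this Gaussian $X$, the function
$\BBE[w_X/\ip{w_X}{u}]$ is proportional to the convolution of
$e^{-x^2/(4(s-1))}$ with $e^{-x^2/4}$, hence to $u$. Its inner product with
$u$ is $1$, so it equals $u$. By Jensen's inequality,
$\BBE\ln(\ip{w_X}{q}/\ip{w_X}{u})\leq\ln\ip{u}{q}\leq0$ whenever $q\geq0$
and $\|q\|\leq1$. Thus no output law improves on $u^2$.
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:ball}}
\label{app:ball}

Let $K$ be the unit ball in $\RL^n$ and let $r=\sqrt{n\gamma}$. Draw $M$
codewords independently and uniformly from $rK$, and decode to the nearest
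one. The codewords are almost surely distinct. By the union bound, the
mean of $P^{(n)}_{e,{\rm avg}}$ over this ensemble is at most $(M-1)p$,
where
$$p:=\BBP\big(r\|U-U'\|\leq2Z\big).$$
Here $U$ and $U'$ are uniform on $K$, $Z\sim N(0,1)$ is the component of
the noise along the line joining two codewords, and the three are
independent. It suffices to show that $p\leq e^{-nC_{1/2}(\gamma)}$.

The density of $U-U'$ at $h$ is $\vol(K\cap(K+h))/\vol(K)^2$. The
intersection consists of two caps, each cut from a unit ball at distance
$\|h\|/2$ from its center. So the density equals
$\BBP(2|U_1|\geq\|h\|)/\vol(K)$, where $U_1$ is the first coordinate
of~$U$. Integrating over $\|h\|\leq2a$ gives
$$\BBP\big(\|U-U'\|\leq2a\big)=2^n\,\BBE\big[\min\{a,|U_1|\}^n\big],
\qquad a\geq0.$$
Apply this with $a=Z/r$ on the event $Z\geq0$. For any real $k,m>0$ with
$k+m=n$, we obtain
\begin{equation}
p=2^{n-1}\,\BBE\big[\min\{|Z|/r,|U_1|\}^n\big]
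\leq2^{n-1}r^{-k}\,\BBE|Z|^k\;\BBE|U_1|^m.
\label{eq:p}
\end{equation}

To bound the two moments we use a standard fact: for $b\geq1/2$, the
function $\Gamma(x+b)(e/x)^x$ is nondecreasing in $x>0$. Indeed, its
logarithmic derivative is $\psi(x+b)-\ln x$, where $\psi=\Gamma'/\Gamma$ is
increasing and concave, and
$\ln x=\int_x^{x+1}\psi(t)\,dt\leq\psi(x+\frac12)$. For $b=1/2$ the limit
at infinity is $\sqrt{2\pi}$ by Stirling's formula, so
$\Gamma(x+\frac12)\leq\sqrt{2\pi}\,(x/e)^x$. The density of $U_1$ is
proportional to $(1-t^2)^{(n-1)/2}$ on $[-1,1]$. Hence
\begin{align*}
\BBE|Z|^k&=\frac{2^{k/2}\,\Gamma(\frac{k+1}2)}{\sqrt\pi}
\leq\sqrt2\,\Big(\frac ke\Big)^{k/2},\\
\BBE|U_1|^m&=\frac{\Gamma(\frac{m+1}2)}{\sqrt\pi}\cdot
\frac{\Gamma(\frac n2+1)}{\Gamma(\frac{n+m}2+1)}
\leq\sqrt2\,\Big(\frac m{n+m}\Big)^{m/2}\Big(\frac n{n+m}\Big)^{n/2},
\end{align*}
where the last step also uses the monotonicity for $b=1$.

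Choose $m=n/s$ and $k=n(1-1/s)$. Then $k/r^2=m/(n+m)=1/(1+s)$ and
$n/(n+m)=s/(1+s)$. Substituting in~\eqref{eq:p} and using~\eqref{eq:Cs},
$$p\leq2^ne^{-k/2}\Big(\frac1{1+s}\Big)^{n/2}\Big(\frac s{1+s}\Big)^{n/2}
=e^{-nC_{1/2}(\gamma)},$$
as required.
\qed

\end{document}
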